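# Metric Subregularity of Conic Systems and Characterizations of Gelfand–Phillips Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao proved that metric subregularity implies the limiting basic constraint qualification (BCQ) for closed multifunctions between Asplund spaces. We ask what this implication requires of the range space $Y$ when there are finitely many unknowns and the constraint cone is convex.

It holds for all continuous conic inequalities if and only if the dual ball of $Y$ is weak\* sequentially compact. Its version with bounded multipliers also forces the domain to be finite-dimensional.

Lipschitz equations lead to a larger class. The space $Y$ has the Gelfand–Phillips property if and only if the implication holds for all differentiable Lipschitz equations. Equivalently, it holds at all isolated solutions of Lipschitz equations, or at all solutions once the values of the coderivative are replaced by their closures.

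As an application, we determine the compact index sets for which every metrically subregular Lipschitz semi-infinite system satisfies the limiting BCQ.

## 1 Introduction

The aim of this paper is to identify the Banach spaces in which a constraint system with finitely many unknowns may take its values if metric subregularity is to imply the limiting BCQ.

Let $X,Y$ be real Banach spaces, $K\subseteq Y$ a closed convex cone and $f:X\to Y$ a continuous mapping. Put
$$F(x):=f(x)+K,\qquad S:=F^{-1}(0)=\{x: f(x)\in -K\}.$$
Thus $S$ is the solution set of the conic inequality $f(x)\le_K0$, which is an equation when $K=\{0\}$. The system is *metrically subregular* at $\bar x\in S$ if there are $\tau,\delta>0$ with
$$d(x,S)\le\tau\, d(f(x),-K)\qquad\forall x\in B(\bar x,\delta).\tag{1.1}$$
It satisfies the *limiting BCQ* at $x\in S$ if
$$N(S,x)\subseteq D^*F(x,0)(Y^*),\tag{1.2}$$
and the *strong limiting BCQ with constant $\tau$* if
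$$N(S,x)\cap B_{X^*}\subseteq D^*F(x,0)(\tau B_{Y^*}).\tag{1.3}$$
These inclusions turn normals to $S$ into Lagrange multipliers.

For convex data, such consequences of (1.1) were studied by Lewis and Pang [9] and Zheng and Ng [13]. For nonconvex data in finite dimensions, see [6, 8]. Wei, Théra and Yao [12] obtained (1.2) for closed multifunctions between Asplund spaces, and (1.3) when $X$ is finite-dimensional and $Y$ is Asplund [12, Theorems 3.1, 3.6 and 4.6].

The counterexamples in [12] outside Asplund spaces have range $X\times X$, so they do not separate the roles of $X$ and $Y$. Moreover, conic inequalities are motivated there by semi-infinite programming, where $Y=C(T)$, and already $C[0,1]$ is not Asplund. It is therefore natural to ask what is really needed of $Y$. The answer depends on the type of constraint.

- For arbitrary closed convex cones, the exact condition is weak\* sequential compactness of $B_{Y^*}$ (Theorem 3.1).
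- For Lipschitz equations, it is the Gelfand–Phillips property, in each of three senses (Theorem 3.2).
- For Lipschitz semi-infinite inequalities, it is a selection property of the probability measures on $T$ (Theorem 4.2).

The closest earlier work beyond Asplund ranges is that of Mordukhovich and Nghia [11]. They treat Lipschitz cone constraints in an arbitrary $Y$ by using topological and cluster coderivatives in place of the sequential one; topological limits also underlie Ioffe's calculus [7]. For Lipschitz $f$, the sufficiency of a weak\* sequentially compact dual ball is in substance contained in that approach, and the main point of Theorem 3.1 is the converse. The role of sequential compactness in the dual of the *domain* was studied by Borwein and Fitzpatrick [2]. For multiplier rules in nonsmooth semi-infinite programming, see also [14].

Theorems 3.2 and 4.2 reach spaces in which approximate multipliers need have no weak\* convergent subsequence. We replace these multipliers by a convergent sequence that acts almost identically on the difference quotients of $f$. The selection property in Theorem 4.2 comes from Banakh and Gabriyelyan [1], who used it as a sufficient condition for the Gelfand–Phillips property.

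Section 2 contains definitions and three auxiliary lemmas. The characterizations of range spaces are proved in Section 3, and Section 4 deals with semi-infinite systems.

## 2 Notation, definitions and preliminary results

We write $B_X$ for the closed unit ball and $B(x,r)$ for an open ball. Products carry the sum norm. The symbols $K,f,F,S$ keep their meaning from Section 1. With $K^+:=\{y^*:\langle y^*,y\rangle\ge0\ \forall y\in K\}$, separation gives
$$d(y,-K)=\max\{\langle y^*,y\rangle:y^*\in K^+\cap B_{Y^*}\}.\tag{2.1}$$
For $u\in X$ and $r>0$, put
$$f_{u,r}(h):=\frac{f(u+rh)-f(u)}{r}.$$

**Normal cones and coderivatives.** For a closed set $\Omega$, $u\in\Omega$ and $\varepsilon\ge0$, let
$$\widehat N_\varepsilon(\Omega,u):=\Big\{u^*:\limsup_{\Omega\ni v\to u}\frac{\langle u^*,v-u\rangle}{\|v-u\|}\le\varepsilon\Big\},\qquad \widehat N:=\widehat N_0 .$$
The limiting normal cone $N(\Omega,u)$ consists of the weak\* limits of sequences $u_k^*\in\widehat N_{\varepsilon_k}(\Omega,u_k)$ with $\Omega\ni u_k\to u$ and $\varepsilon_k\to0$. In finite dimensions one may take $\varepsilon_k=0$. The limiting coderivative is
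$$D^*F(x,0)(y^*):=\{x^*:(x^*,-y^*)\in N(\operatorname{gph}F,(x,0))\}.$$
When $K=\{0\}$ we write $D^*f(x)$. The Fréchet subdifferential is denoted by $\widehat\partial$. By [10, Corollary 1.96],
$$\widehat N(\Omega,u)\cap B_{X^*}=\widehat\partial d(\cdot,\Omega)(u).\tag{2.2}$$

**Gelfand–Phillips spaces.** A bounded set in $Y$ is *limited* if every weak\* null sequence in $Y^*$ converges to zero uniformly on it. The space $Y$ is a *Gelfand–Phillips space* if its limited sets are relatively compact. Equivalently, every limited weakly null sequence is norm null [4]; see also [1, Theorem 1.1].

Asplund spaces and separable spaces have weak\* sequentially compact dual balls, and spaces with such dual balls are Gelfand–Phillips [3, Chapter XIII]. We also use the Josefson–Nissenzweig theorem: the dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors [3, Chapter XII].

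The first two lemmas estimate the coderivative from above and from below. Throughout, $L$ denotes a local Lipschitz constant of $f$.

**Lemma 2.1.** *Let $f$ be locally Lipschitz, $x\in S$ and $x^*\in D^*F(x,0)(y^*)$. There are $x_k\to x$ and $z_k^*\in K^+$ with $z_k^*\xrightarrow{w^*}y^*$ such that*
$$\langle x^*,h\rangle\le\liminf_{k\to\infty}\ \liminf_{s\downarrow0}\ \langle z_k^*,f_{x_k,s}(h)\rangle\qquad\forall h\in X.$$

*Proof.* Take $(x_k^*,-y_k^*)\in\widehat N_{\varepsilon_k}(\operatorname{gph}F,(x_k,y_k))$ as in the definition of the coderivative. Testing with $(x_k,y_k+s\kappa)$ gives $\langle y_k^*,\kappa\rangle\ge-\varepsilon_k\|\kappa\|$ for $\kappa\in K$. Since $K^++\varepsilon_kB_{Y^*}$ is convex and weak\* closed, separation yields $z_k^*\in K^+$ with $\|z_k^*-y_k^*\|\le\varepsilon_k$.

Testing with $(x_k+sh,\ y_k+sf_{x_k,s}(h))$ now gives
$$\langle x_k^*,h\rangle\le\liminf_{s\downarrow0}\langle z_k^*,f_{x_k,s}(h)\rangle+\varepsilon_k(1+2L)\|h\|.$$
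Let $k\to\infty$. ∎

**Lemma 2.2.** *For each finite-dimensional $X$ there is $c>0$ with the following property. Let $f$ be locally Lipschitz, $x\in S$, $u_k\to x$, $r_k\to0^+$ and $\eta\ge0$. Suppose that $K^+\ni z_k^*\xrightarrow{w^*}y^*$, that $\langle y^*,f(x)\rangle=0$, and that*
$$\liminf_{k\to\infty}\ \min_{h\in B_X}\big[\langle z_k^*,f_{u_k,r_k}(h)\rangle-\langle x^*,h\rangle\big]\ge-\eta .$$
*Then $D^*F(x,0)(y^*)$ meets $x^*+c\eta B_{X^*}$.*

*Proof.* Fix a quadratic form $q\ge\|\cdot\|^2$ and let $c$ bound $\|\nabla q\|$ on $B_X$. Choose positive $\eta_k\to\eta$ such that the $k$-th minimum exceeds $-\eta_k$. The function
$$h\mapsto\langle z_k^*,f_{u_k,r_k}(h)\rangle-\langle x^*,h\rangle+\eta_kq(h)$$
vanishes at $0$ and is positive on the unit sphere. It therefore has an interior minimizer $h_k$ on $B_X$. With $x_k:=u_k+r_kh_k$, we obtain
$$x_k^*:=x^*-\eta_k\nabla q(h_k)\in\widehat\partial\langle z_k^*,f\rangle(x_k).$$

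The functional $z_k^*$ is nonnegative on $K$, and its value at $-f(x)\in K$ tends to zero. Ekeland's principle [5] gives $K\ni\kappa_k\to-f(x)$ and $\varepsilon_k\to0$ with
$$\langle z_k^*,\kappa-\kappa_k\rangle\ge-\varepsilon_k\|\kappa-\kappa_k\|\qquad\forall\kappa\in K.$$
Put $y_k:=f(x_k)+\kappa_k$, so that $y_k\to0$. For $(v,y)\in\operatorname{gph}F$ near $(x_k,y_k)$, the choice $\kappa=y-f(v)$ shows that
$$\langle x_k^*,v-x_k\rangle-\langle z_k^*,y-y_k\rangle\le o(\|v-x_k\|)+\varepsilon_k\big(\|y-y_k\|+L\|v-x_k\|\big).$$
Hence $(x_k^*,-z_k^*)$ is a $(1+L)\varepsilon_k$-normal to $\operatorname{gph}F$ at $(x_k,y_k)$. Any cluster point of $(x_k^*)$ lies in both required sets. ∎

For a finite index set $I$ and $\beta>0$, we use the standard smoothing
$$\Phi_\beta(a):=\beta^{-1}\log\sum_{i\in I}\exp(\beta a_i).$$
Its gradient is a probability vector, and $0\le\Phi_\beta(a)-\max_ia_i\le\beta^{-1}\log|I|$.

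**Lemma 2.3.** *On a closed ball of a finite-dimensional space, let $g_i$ $(i\in I)$ be Lipschitz and $\psi$ continuous. Suppose that $\max_ig_i+\psi$ is strictly larger at every boundary point than at the center. Then $0\in\widehat\partial(\sum_i\lambda_ig_i+\psi)(v)$ for some interior point $v$ and some probability vector $\lambda$.*

*Proof.* Let $g=(g_i)_{i\in I}$. For large $\beta$, the function $\Phi_\beta\circ g+\psi$ has an interior minimizer $v$. Put $\lambda:=\nabla\Phi_\beta(g(v))$. As $g$ is Lipschitz, $\Phi_\beta\circ g-\sum_i\lambda_ig_i$ has derivative zero at $v$. ∎

## 3 Metric Subregularity and BCQ beyond Asplund Spaces

We first produce approximate multipliers in an arbitrary range space. Call a bounded set $Z\subseteq K^+$ *$K$-norming* if
$$d(y,-K)\le\sup_{z^*\in Z\cup\{0\}}\langle z^*,y\rangle\qquad\forall y\in Y.$$
By (2.1), $K^+\cap B_{Y^*}$ is such a set. The bound on the number of functionals in part (b) below will be needed in Section 4.

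**Lemma 3.1.** *Let $\dim X=n$, let (1.1) hold, and let $Z$ be $K$-norming. Fix $x\in S\cap B(\bar x,\delta)$ and $x^*\in N(S,x)\cap B_{X^*}$.*

(a) *There are $\operatorname{gph}F\ni(x_k,y_k)\to(x,0)$, $\varepsilon_k\to0$ and $y_k^*\in\tau\operatorname{conv}(Z\cup\{0\})$ with*
$$(x^*,-y_k^*)\in\widehat N_{\varepsilon_k}(\operatorname{gph}F,(x_k,y_k)).$$

(b) *Suppose that $f$ is locally Lipschitz. There are $x_k\to x$, $\varepsilon_k\to0$, functionals $z_{k,0}^*,\dots,z_{k,n}^*\in Z\cup\{0\}$ with $\langle z_{k,i}^*,f(x)\rangle\to0$, and probability vectors $\lambda_k$, such that $y_k^*:=\tau\sum_i\lambda_{k,i}z_{k,i}^*$ satisfies*
$$\langle y_k^*,f_{x_k,r}(h)\rangle\ge\langle x^*,h\rangle-\varepsilon_k\qquad\forall h\in B_X\tag{3.1}$$
*for all sufficiently small $r>0$, depending on $k$.*

*Proof.* Fix a small $\varepsilon\in(0,1)$. Choose $u\in S\cap B(x,\varepsilon)\cap B(\bar x,\delta)$ and $u^*\in\widehat N(S,u)\cap B_{X^*}$ with $\|u^*-x^*\|<\varepsilon$. By (2.2) and (1.1), there is $r\in(0,\varepsilon)$ such that
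$$\langle x^*,v-u\rangle\le\tau d(f(v),-K)+2\varepsilon r\qquad\forall v\in D:=u+rB_X .$$
Since $D$ is compact, there are $z_0^*=0$ and $z_1^*,\dots,z_m^*\in Z$ such that the functions $g_i:=\tau\langle z_i^*,f\rangle$ satisfy
$$\max_ig_i(v)-\langle x^*,v-u\rangle>-3\varepsilon r\qquad\forall v\in D.\tag{3.2}$$

(a) Put $Ay:=(\tau\langle z_i^*,y\rangle)_i$ and take $\beta$ with $\beta^{-1}\log(m+1)\le\varepsilon r$. Consider the smooth function
$$\Psi(v,y):=\Phi_\beta(Ay)-\langle x^*,v-u\rangle .$$
Since $z_i^*\in K^+$, (3.2) gives $\Psi>-3\varepsilon r$ on the closed set $\operatorname{gph}F\cap(D\times Y)$. Also $\Psi(u,0)\le\varepsilon r$.

Ekeland's principle gives a point $(v,y)$ within $r/2$ of $(u,0)$ that minimizes $\Psi+8\varepsilon\|\cdot-(v,y)\|$ on this set. As $v$ is interior to $D$,
$$\big(x^*,-A^*\nabla\Phi_\beta(Ay)\big)\in\widehat N_{8\varepsilon}(\operatorname{gph}F,(v,y)).$$
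Letting $\varepsilon$ run through a null sequence proves (a).

(b) If $J$ is a set of $n+2$ indices, then
$$\{(g_i(v)-s)_{i\in J}:v\in D,\ s\in\mathbb R\}$$
is a Lipschitz image of a subset of $\mathbb R^{n+1}$, and so has measure zero in $\mathbb R^{n+2}$. We can therefore choose $t_0,\dots,t_m\in(0,\varepsilon r)$ such that at each $v\in D$ at most $n+1$ of the numbers $g_i(v)-t_i$ coincide. Put
$$\theta(v):=\max_i(g_i(v)-t_i)-\langle x^*,v-u\rangle .$$
Then $\theta>-4\varepsilon r$ on $D$ and $\theta(u)\le0$. By Ekeland's principle, some $w$ with $\|w-u\|\le r/2$ is the strict minimizer of $\theta+8\varepsilon\|\cdot-w\|$ on $D$.

Let $I$ be the set of indices attaining the maximum at $w$. Then $|I|\le n+1$, and no other index is active near $w$. Apply Lemma 2.3 on a small ball about $w$. It gives $v\in D$ and a probability vector $(\lambda_i)_{i\in I}$ with
$$\sum_{i\in I}\lambda_i\big(g_i(v')-g_i(v)\big)\ge\langle x^*,v'-v\rangle-9\varepsilon\|v'-v\|$$
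for all $v'$ near $v$.

Finally, comparison with the index $0$ gives $g_i(w)\ge-\varepsilon r$ for $i\in I$. Since $\|w-x\|<2\varepsilon$,
$$0\ge g_i(x)\ge-\varepsilon-2\varepsilon\tau L\|z_i^*\| .$$
Letting $\varepsilon$ run through a null sequence proves (b). ∎

The following theorem determines all pairs of spaces for which metric subregularity of continuous conic inequalities implies (1.3).

**Theorem 3.1.** *For nonzero Banach spaces $X$ and $Y$, the following are equivalent.*

(i) *$X$ is finite-dimensional and $B_{Y^*}$ is weak\* sequentially compact.*

(ii) *For every closed convex cone $K$ and every continuous $f$, (1.1) implies (1.3), with the same $\tau$, at all $x\in S\cap B(\bar x,\delta)$.*

(iii) *For every closed convex cone $K$ with nonempty interior and every Lipschitz $f$ that is metrically subregular at a zero $\bar x$, (1.3) holds with some common constant at all zeros of $f$ near $\bar x$.*

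*If $X$ is finite-dimensional, they are also equivalent to:*

(iv) *For all $K,f,\bar x$ as in* (iii)*, the limiting BCQ holds at $\bar x$.*

*Proof.* For (i)⇒(ii), apply Lemma 3.1(a) with $Z=K^+\cap B_{Y^*}$ and take a weak\* convergent subsequence of $(y_k^*)$. The implications (ii)⇒(iii)⇒(iv) are clear. It remains to prove two claims, in which $X$ is arbitrary. Fix $h\in X$ and $a^*\in X^*$ with $\|h\|=\|a^*\|=\langle a^*,h\rangle=1$.

**Claim 1: (iv) implies that $B_{Y^*}$ is weak\* sequentially compact.**

Suppose that a bounded sequence $(y_j^*)$ has no weak\* convergent subsequence. Along a subsequence, its values at some $e\in Y$ converge to a nonzero number. After rescaling, we may assume $\langle y_j^*,e\rangle=1$ and $\|y_j^*\|\le M$.

*Step 1: an almost biorthogonal system.* Define the oscillation of a bounded sequence $(z_j^*)$ as
$$\sup_{y\in B_Y}\Big(\limsup_j\langle z_j^*,y\rangle-\liminf_j\langle z_j^*,y\rangle\Big).$$
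Passing to a subsequence, we may assume that all subsequences of $(y_j^*)$ have oscillation greater than some $\rho>0$. Otherwise there would be nested subsequences with oscillations at most $1,\frac12,\frac13,\dots$, and their diagonal would converge weak\*.

Consequently, no subsequence of $(y_j^*)$ is termwise within $\rho/2$ of a weak\* convergent sequence. In particular, for each finite-dimensional subspace $G\subseteq Y^*$, we have $d(y_j^*,G)>\rho/2$ for all large $j$.

Let $w^*$ be a weak\* cluster point of $(y_j^*)$. We choose indices $j_k$ and vectors $y_k\in\ker w^*$ inductively. Put $G_k:=\operatorname{span}\{w^*,y_{j_1}^*,\dots,y_{j_{k-1}}^*\}$. Since $w^*$ is a cluster point, there is $j_k>j_{k-1}$ with
$$|\langle y_{j_k}^*,y_i\rangle|\le\tfrac14\quad(i<k),\qquad d(y_{j_k}^*,G_k)>\rho/2 .$$
As $G_k$ is weak\* closed, there is $y_k$ annihilated by $G_k$ with $\langle y_{j_k}^*,y_k\rangle=1$ and $\|y_k\|\le2/\rho$. After relabelling,
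$$\langle y_k^*,y_k\rangle=1,\qquad|\langle y_j^*,y_k\rangle|\le\tfrac14\quad(j\ne k).$$
Choose $\eta\in(0,\frac14]$ with $8M\eta\le\rho$, and put $v_k:=y_k-(1-\eta)e$. Then $(v_k)$ is bounded and
$$\langle y_k^*,v_k\rangle=\eta,\qquad-2\le\langle y_j^*,v_k\rangle\le-\tfrac12\quad(j\ne k).\tag{3.3}$$

*Step 2: the cone.* Let $K:=\{y:\langle y_j^*,y\rangle\ge0\ \forall j\}$, so that $e\in\operatorname{int}K$. Let $Q$ be the weak\* closed convex hull of the $y_j^*$. It is weak\* compact and $\langle\cdot,e\rangle=1$ on it, so the bipolar theorem gives $K^+=\mathbb R_+Q$.

Each $z^*\in Q$ can be written as $(1-\theta)y_k^*+\theta u^*$, with $\theta\in[0,1]$ and $u^*$ in the weak\* closed convex hull of $\{y_j^*:j\ne k\}$. By (3.3), $\langle z^*,v_k\rangle\le\eta-\theta/2$. Hence, for $z^*\in Q$,
$$\langle z^*,v_k\rangle\le\eta,\qquad\text{and}\qquad\langle z^*,v_k\rangle\ge0\ \Longrightarrow\ \|z^*-y_k^*\|\le4M\eta\le\rho/2.\tag{3.4}$$

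*Step 3: the mapping.* Put $q:=\eta/3$ and $I_k:=(q^k,q^{k-1})$. Define a Lipschitz curve $\gamma:\mathbb R\to Y$ by
$$\gamma=0\ \text{ on }(-\infty,0],\qquad\gamma'=v_k\ \text{ on }I_k,\qquad\gamma'=-e\ \text{ on }(1,\infty).$$
The function $\gamma_j:=\langle y_j^*,\gamma\rangle$ has slope $\eta$ on $I_j$, and slope in $[-2,-\frac12]$ almost everywhere else on $(0,\infty)$. Thus $\gamma_j(q^j)<0$ and
$$\gamma_j(q^{j-1})\ge q^{j-1}\big(\eta-(2+\eta)q\big)>0.$$
It follows that $\{\gamma_j>0\}$ is an interval $(\alpha_j,\beta_j)$ with $\alpha_j\in I_j$.

For $i\ne j$, (3.3) gives $\gamma_i+\gamma_j<0$ on $(0,\infty)$. So $\alpha_j$ and $\beta_j$ belong to $S_0:=\gamma^{-1}(-K)$. Every $t\notin S_0$ lies in some $(\alpha_j,\beta_j)$, where
$$\eta\, d(t,S_0)\le\gamma_j(t)\le M\,d(\gamma(t),-K).$$
Therefore $f:=\gamma\circ a^*$ is metrically subregular at its zero $0$. Also $a^*\in\widehat N(S,\alpha_jh)$ for all $j$, so $a^*\in N(S,0)$.

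*Step 4: failure of the BCQ.* If (1.2) held at $0$, Lemma 2.1 would give $t_k\to0$ and a weak\* convergent sequence $z_k^*\in K^+$ such that the lower right derivative of $\langle z_k^*,\gamma\rangle$ at $t_k$ exceeds $\frac12$. Difference quotients are averages of slopes, so there are $j_k\to\infty$ with $\langle z_k^*,v_{j_k}\rangle>\frac12$.

The numbers $m_k:=\langle z_k^*,e\rangle$ converge, and $m_k>1/(2\eta)$ by (3.4). Hence $z_k^*/m_k\in Q$ converges weak\*. By (3.4), it lies within $\rho/2$ of $y_{j_k}^*$, which contradicts Step 1.

**Claim 2: (iii) implies that $X$ is finite-dimensional.**

We use weak\* null perturbations of a normal, as in Fitzpatrick's example of a nonclosed limiting normal cone [10, Example 1.7].

Suppose $\dim X=\infty$. The Josefson–Nissenzweig theorem for $X/\mathbb Rh$ gives a weak\* null sequence of unit vectors $u_k^*\in X^*$ vanishing at $h$. Put
$$p(x):=\max_k|\langle u_k^*,x\rangle|,\qquad C_j:=\{x:\langle a^*,x\rangle\le j\,p(x)\}\quad(j\ge2).$$
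The closed cone $C_j$ is the union of the half-spaces $\{\langle a^*\pm ju_k^*,\cdot\rangle\le0\}$. Their defining functionals have norm at least $j-1$ and value $1$ at $h$. Therefore
$$d(x+sh,C_j)\le d(x,C_j)+\frac{s}{j-1}\qquad(s>0).\tag{3.5}$$

We check that $a^*\in N(C_j,0)$. Given $m$, choose $x$ with $p(x)>0$ at which $u_1^*,\dots,u_m^*$ vanish. This is possible because the $u_k^*$ span an infinite-dimensional space. Near $x$, the function $p$ is the maximum of finitely many $\pm u_k^*$ with $k>m$. Hence it equals one of them, say $\sigma u_k^*$, on a nonempty open set $O$.

The same equality holds on the open set $(0,\infty)O+\mathbb Rh$. This set contains points arbitrarily near $0$ at which $a^*$ and $jp$ agree. At such points, $a^*-j\sigma u_k^*$ is a Fréchet normal to $C_j$. Letting $m\to\infty$ gives $a^*\in N(C_j,0)$.

Now put $x_j:=2^{-j}h$ and consider the closed set
$$S:=\{0\}\cup\bigcup_{j\ge2}\big(x_j+(C_j\cap2^{-j-3}B_X)\big).$$
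Near $x_j$ we have $d(\cdot,S)=d(\cdot-x_j,C_j)$, and in particular $a^*\in N(S,x_j)$.

Take unit vectors $b\in Y$ and $b^*\in Y^*$ with $\langle b^*,b\rangle=1$. Let $K:=\{b^*\ge0\}$ and $f:=d(\cdot,S)\,b$. The solution set is $S$, and (1.1) holds with $\tau=1$. By Lemma 2.1 and (3.5), $a^*\in D^*F(x_j,0)(y^*)$ forces $\|y^*\|\ge j-1$. Since $f(x_j)=0$ and $x_j\to0$, (iii) fails. ∎

**Remark 3.1.** In [12, Theorems 4.1 and 4.6], the conclusions are stated at zeros of $f$ through
$$\partial_Kf(x)=D^*F(x,0)(\{y^*:\|y^*\|=1\}),\qquad\partial_K^\infty f(x)=D^*F(x,0)(0).$$
Our counterexamples also apply to that formulation. Indeed, if $\operatorname{int}K\neq\emptyset$, weak\* null sequences in $K^+$ are norm null. Lemma 2.1 then gives $\partial_K^\infty f(x)=\{0\}$ for Lipschitz $f$.

For equations, multipliers are not confined to a proper cone and can be modified freely. The next lemma exploits this.

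**Lemma 3.2.** *Let $Y$ be a Gelfand–Phillips space and $H$ a compact metric space. Let $\varphi_k:H\to Y$ be uniformly bounded and equicontinuous, and let $y_k^*\in\tau B_{Y^*}$. After passing to a subsequence, there is $y^*\in\tau B_{Y^*}$ such that, for every $\eta>0$, some sequence $z_k^*\xrightarrow{w^*}y^*$ satisfies*
$$\limsup_{k\to\infty}\ \max_{h\in H}|\langle z_k^*-y_k^*,\varphi_k(h)\rangle|\le\eta .$$
*If $H$ is finite, $\eta=0$ is allowed.*

*Proof.* For an infinite $A\subseteq\mathbb N$, let $V(A)\subseteq C(H)$ consist of all uniform limits of sequences $(\langle w_k^*,\varphi_k\rangle)_{k\in A}$ with $(w_k^*)_{k\in A}$ weak\* null. This is a linear subspace, and $V(A)\subseteq V(A')$ whenever $A'\setminus A$ is finite. We first find $A$ such that
$$V(A')\subseteq\overline{V(A)}\quad\text{for every infinite }A'\subseteq A.\tag{3.6}$$

Let $(O_i)$ be a countable base of $C(H)$, and put $A_0:=\mathbb N$. Choose an infinite $A_i\subseteq A_{i-1}$ with $V(A_i)\cap O_i\ne\emptyset$ if this is possible, and put $A_i:=A_{i-1}$ otherwise. Take an infinite $A$ with every $A\setminus A_i$ finite. If $A'\subseteq A$ and $V(A')$ meets $O_i$, then $A'\cap A_{i-1}$ was a possible choice at step $i$. So $V(A_i)$, and hence $V(A)$, meets $O_i$. This proves (3.6).

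Let $\mu\in C(H)^*$ annihilate $V(A)$, and put $b_k:=\int_H\varphi_k\,d\mu\in Y$. We claim that $\{b_k:k\in A\}$ is limited. Otherwise there are $\varepsilon>0$, a weak\* null sequence $(w_l^*)$ and $k_l\in A$ with $|\langle w_l^*,b_{k_l}\rangle|\ge\varepsilon$. No index occurs infinitely often, so we may take $(k_l)$ strictly increasing. By the Arzelà–Ascoli theorem, we may also assume that $\langle w_l^*,\varphi_{k_l}\rangle$ converges uniformly. Its limit lies in $\overline{V(A)}$ by (3.6), but is not annihilated by $\mu$. This contradiction proves the claim.

Since $Y$ is Gelfand–Phillips, $\{b_k:k\in A\}$ is relatively compact.

Fix a free ultrafilter $\mathcal U$ on $A$. Let $y^*$ be the weak\* limit of $y_k^*$ along $\mathcal U$. Let $g$ be the limit in $C(H)$ of $\langle y_k^*-y^*,\varphi_k\rangle$ along $\mathcal U$, which exists by the Arzelà–Ascoli theorem. For every $\mu$ as above, $(b_k)$ converges in norm along $\mathcal U$, so
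$$\mu(g)=\lim_{\mathcal U}\langle y_k^*-y^*,b_k\rangle=0.$$
By the Hahn–Banach theorem, $g\in\overline{V(A)}$.

Pass to a subsequence of $A$ along which $\langle y_k^*-y^*,\varphi_k\rangle\to g$. Given $\eta$, choose $g'\in V(A)$ with $\|g-g'\|\le\eta$, generated by a weak\* null sequence $(w_k^*)$. Then $z_k^*:=y^*+w_k^*$ has the required properties. If $H$ is finite, $V(A)$ is closed and we take $g'=g$. ∎

**Theorem 3.2.** *Let $X\neq\{0\}$ be finite-dimensional, $Y$ a Banach space and $K=\{0\}$. With $f$ ranging over the locally Lipschitz mappings $X\to Y$, the following are equivalent.*

(i) *$Y$ is a Gelfand–Phillips space.*

(ii) *Whenever (1.1) holds,*
$$N(S,x)\cap B_{X^*}\subseteq\bigcup_{\|y^*\|\le\tau}\overline{D^*f(x)(y^*)}\qquad\forall x\in S\cap B(\bar x,\delta).\tag{3.7}$$

(iii) *Whenever $f$ is everywhere differentiable and metrically subregular at $\bar x$, the limiting BCQ holds at $\bar x$.*

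(iv) *Whenever $f$ is metrically subregular at an isolated point $\bar x$ of $S$, the limiting BCQ holds at $\bar x$.*

*Proof.* (i)⇒(ii). Let $x^*\in N(S,x)\cap B_{X^*}$, and apply Lemma 3.1(b) with $Z=B_{Y^*}$. Choose $r_k\to0^+$ for which (3.1) holds. For large $k$, the mappings $\varphi_k:=f_{x_k,r_k}$ are $L$-Lipschitz on $H:=B_X$ and vanish at $0$.

Take $y^*$ from Lemma 3.2. For each $\eta>0$, the corresponding sequence $(z_k^*)$ satisfies the hypotheses of Lemma 2.2. Hence $d(x^*,D^*f(x)(y^*))\le c\eta$. Since $y^*$ does not depend on $\eta$, (3.7) follows.

(i)⇒(iii). In the same argument, choose $r_k$ so small that also
$$\|f_{x_k,r_k}(h)-\nabla f(x_k)h\|\le1/k\qquad\forall h\in B_X.$$
Apply Lemma 3.2 with $\eta=0$ to the restrictions of $\nabla f(x_k)$ to a basis of $X$. Weak\* convergent sequences are bounded, so $\langle z_k^*-y_k^*,f_{x_k,r_k}\rangle\to0$ uniformly on $B_X$. Lemma 2.2 gives $x^*\in D^*f(x)(y^*)$. Thus even (1.3) holds.

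(i)⇒(iv). For large $k$, the mapping $\varphi_k:=f_{\bar x,1/k}$ satisfies $\tau\|\varphi_k\|\ge1$ on the unit sphere. Let $\|x^*\|<1$. Choose a finite $\sigma$-net $h_1,\dots,h_m$ of the sphere, where $1-\tau L\sigma>\|x^*\|$. Take $y_{k,i}^*\in\tau B_{Y^*}$ with $\langle y_{k,i}^*,\varphi_k(h_i)\rangle\ge1$. Then
$$\max_i\langle y_{k,i}^*,\varphi_k(h)\rangle\ge1-\tau L\sigma\qquad(\|h\|=1).$$
Apply Lemma 3.2 successively for $i=1,\dots,m$, with $0<\eta<1-\tau L\sigma-\|x^*\|$. Along a subsequence, we obtain weak\* convergent sequences $(z_{k,i}^*)_k$ with
$$\max_i\langle z_{k,i}^*,\varphi_k(h)\rangle>\langle x^*,h\rangle\qquad(\|h\|=1).$$
By Lemma 2.3, there are $x_k\to\bar x$ and convex combinations $z_k^*=\sum_i\lambda_{k,i}z_{k,i}^*$ with $x^*\in\widehat\partial\langle z_k^*,f\rangle(x_k)$. Thus $(x^*,-z_k^*)$ is a Fréchet normal to $\operatorname{gph}f$ at $(x_k,f(x_k))$.

Along a further subsequence the weights converge, so $(z_k^*)$ converges weak\*. The cone $D^*f(\bar x)(Y^*)$ therefore contains the open unit ball, and equals $X^*$.

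*Each of* (ii)–(iv) *implies* (i). Suppose that $Y$ is not Gelfand–Phillips. Then it contains a limited weakly null sequence of unit vectors $y_j$. For every weak\* convergent sequence $(z_k^*)$ and every $m_k\to\infty$,
$$\sup_{j\ge m_k}|\langle z_k^*,y_j\rangle|\to0.\tag{3.8}$$
To see this, split $z_k^*$ into its limit and a weak\* null remainder.

Passing to a subsequence, we may assume that a norming functional of $y_j$ has modulus at most $\frac14$ at $y_{j+1}$. Then, for $a\in[0,1]$,
$$\|ay_j+(1-a)y_{j+1}\|\ge\max\{a-\tfrac{1-a}4,\ 1-2a\}\ge\tfrac15 .$$
With $\chi(s):=3s^2-2s^3$, define a $C^1$ curve $\Gamma$ by $\Gamma=y_1$ on $(-\infty,1]$ and
$$\Gamma(j+s):=(1-\chi(s))y_j+\chi(s)y_{j+1}\qquad(j\ge1,\ 0\le s\le1).$$
Put $\gamma(t):=\Gamma(-\log t)$ for $t>0$. Then $\|\gamma\|\ge\frac15$, and for every $z^*\in Y^*$,
$$|\langle z^*,\gamma(t)\rangle|+t|\langle z^*,\gamma'(t)\rangle|\le4\sup_{j\ge-\log t-1}|\langle z^*,y_j\rangle|.\tag{3.9}$$
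Fix a unit vector $a^*\in X^*$ and define
$$f_1(x):=\|x\|\,\gamma(\|x\|),\qquad f_2(x):=t^2\sin(1/t)\,\gamma(|t|),\quad t=\langle a^*,x\rangle,$$
with value zero when $x=0$ and $t=0$, respectively. Both mappings are locally Lipschitz, and $f_2$ is everywhere differentiable.

By (3.9), for $r<1$ the Lipschitz constant of $\langle z^*,f_i\rangle$ on $B(0,r)$ is at most an absolute constant times $\sup_{j\ge-\log r-1}|\langle z^*,y_j\rangle|$. Lemma 2.1 and (3.8) therefore give
$$D^*f_i(0)(Y^*)\subseteq\{0\}\qquad(i=1,2).$$
Since $\|f_1(x)\|\ge\|x\|/5$, the mapping $f_1$ violates (iv).

For $0<|t|\le1/\pi$, let $1/t_0$ be a multiple of $\pi$ nearest to $1/t$. Then $|t_0|\le2|t|$, and
$$t^2|\sin(1/t)|\ge\frac2\pi\,t^2\Big|\frac1t-\frac1{t_0}\Big|\ge\frac{|t-t_0|}\pi .$$
So $f_2$ is metrically subregular at $0$. Its zero set $S$ consists of $\ker a^*$ and isolated parallel hyperplanes accumulating at it. Hence $a^*\in N(S,0)$, and $f_2$ violates (ii) and (iii). ∎

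**Remark 3.2.** If $\dim X=1$, every cone in $X^*$ containing $0$ is closed, so (3.7) gives the limiting BCQ for all locally Lipschitz $f$. We do not know whether this remains true in every Gelfand–Phillips space when $\dim X\ge2$. Corollary 4.1 proves it under the usual sufficient conditions for the Gelfand–Phillips property.

## 4 Applications to Semi-Infinite Inequality Systems

Let $Z\subseteq Q\subseteq Y^*$, with $Q$ weak\* closed. Following [1], we call $Q$ *selectively sequentially pseudocompact at $Z$* if, for any weak\* open sets $W_k$ meeting $Z$, there are $w_k^*\in W_k\cap Q$ having a weak\* convergent subsequence.

**Theorem 4.1.** *Let $X$ be finite-dimensional and $Z\subseteq Q\subseteq K^+$. Suppose that $Z$ is $K$-norming and that $Q$ is nonempty, convex, weak\* closed and selectively sequentially pseudocompact at $Z$. If $f$ is locally Lipschitz and satisfies (1.1), then*
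$$N(S,x)\cap B_{X^*}\subseteq D^*F(x,0)\big([0,\tau]Q\big)\qquad\forall x\in S\cap B(\bar x,\delta).$$

*Proof.* Let $n=\dim X$ and $x^*\in N(S,x)\cap B_{X^*}$. Take the data of Lemma 3.1(b), and $r_k\to0^+$ for which (3.1) holds. Passing to a subsequence, assume that $(\lambda_k)$ converges and that, for each $i$, either all $z_{k,i}^*$ vanish or all lie in $Z$.

Let $E_k$ consist of $f(x)$ and a finite $1/k$-net of the compact set $f_{x_k,r_k}(B_X)$. Put
$$W_{k,i}:=\{w^*:|\langle w^*-z_{k,i}^*,y\rangle|<1/k\ \ \forall y\in E_k\}.$$
For the vanishing indices, set $w_{k,i}^*:=0$. For the others, apply the hypothesis successively, at most $n+1$ times. Along a common subsequence, this gives weak\* convergent sequences $w_{k,i}^*\in W_{k,i}\cap Q$.

Then $w_k^*:=\tau\sum_i\lambda_{k,i}w_{k,i}^*\in K^+$ converges weak\* to some $y^*\in[0,\tau]Q$, and $\langle y^*,f(x)\rangle=0$. All the sequences are bounded, so $\langle w_k^*-y_k^*,f_{x_k,r_k}\rangle\to0$ uniformly on $B_X$. Lemma 2.2 with $\eta=0$ gives $x^*\in D^*F(x,0)(y^*)$. ∎

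A bounded set $Z_0\subseteq Y^*$ is *norming* if $\sup_{z^*\in Z_0}|\langle z^*,\cdot\rangle|$ is an equivalent norm on $Y$.

**Corollary 4.1.** *Let $X$ be finite-dimensional, and let $Y^*$ be selectively sequentially pseudocompact at a norming set $Z_0$. Then every locally Lipschitz equation $f(x)=0$ satisfies the limiting BCQ at each point of metric subregularity.*

*Proof.* Apply Theorem 4.1 with $K=\{0\}$, $Q=Y^*$ and $Z$ a large multiple of $Z_0\cup(-Z_0)$. ∎

Now let $T$ be a nonempty compact Hausdorff space, $Y=C(T)$, and $K$ the cone of nonnegative functions. The conic inequality becomes the semi-infinite system
$$f(x)(t)\le0\qquad\forall t\in T.\tag{4.1}$$
Let $P(T)$ be the set of Radon probability measures on $T$, and identify $T$ with the Dirac measures.

**Theorem 4.2.** *The following are equivalent.*

(i) *$P(T)$ is selectively sequentially pseudocompact at $T$.*

(ii) *For every finite-dimensional $X$ and every locally Lipschitz $f:X\to C(T)$, (1.1) implies (1.3), with the same $\tau$, at all $x\in S\cap B(\bar x,\delta)$.*

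(iii) *For every Lipschitz $f:\mathbb R^2\to C(T)$, the system (4.1) satisfies the limiting BCQ at each point of metric subregularity.*

*Proof.* Since $d(y,-K)=\max\{0,\max_Ty\}$, the set $T$ is $K$-norming. Theorem 4.1 with $Q=P(T)$ gives (i)⇒(ii), and (ii)⇒(iii) is clear.

(iii)⇒(i). Let $W_k$ be a weak\* open neighborhood of the Dirac measure at $t_k$. Choose an open set $U_k\ni t_k$ such that every probability measure concentrated on $U_k$ lies in $W_k$. Choose $y_k\in C(T)$ with $0\le y_k\le1$, $y_k(t_k)=1$ and $y_k=0$ outside $U_k$. Define
$$\varphi_k(s):=d\big(s,\mathbb R\setminus(2^{-k},2^{1-k})\big),\qquad f(a,s):=a\mathbf 1+\sum_k\varphi_k(s)y_k .$$
This mapping is Lipschitz. With $\varphi:=\sum_k\varphi_k$, we have $S=\{(a,s):a+\varphi(s)\le0\}$ and
$$d((a,s),S)\le\max\{0,a+\varphi(s)\}=d(f(a,s),-K).$$
Moreover $(1,1)\in N(S,0)$, because $\varphi$ has slope $1$ on intervals accumulating at $0$.

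By (iii), Lemma 2.1 applies to $x^*=(1,1)$. It gives a weak\* convergent sequence of nonnegative measures $\nu_k$. The directions $(\pm1,0)$ show that $\nu_k(T)\to1$. The direction $(0,1)$ then gives $j_k\to\infty$ with $\int y_{j_k}\,d\nu_k\to1$. Hence $\nu_k(T\setminus U_{j_k})\to0$.

The normalized restrictions of $\nu_k$ to $U_{j_k}$ therefore converge weak\*, and they lie in $W_{j_k}\cap P(T)$. Passing to strictly increasing $j_k$ proves (i). ∎

**Remark 4.1.** Three examples separate the conditions above. In each, $X$ is finite-dimensional.

- The space $C[0,1]$ is not Asplund, but (1.1) implies (1.3) for every closed convex cone and every continuous $f$.
- Let $T=\{0,1\}^{\mathfrak c}$. The countably supported points form a dense sequentially compact subset. By Corollary 4.1 and Theorem 4.2, all metrically subregular Lipschitz equations and semi-infinite systems in $C(T)$ satisfy the limiting BCQ. However, $T$ is not sequentially compact, so neither is $B_{C(T)^*}$. By Theorem 3.1, the BCQ fails for another convex cone, already with one unknown.
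- The space $\ell_\infty=C(\beta\mathbb N)$ is not Gelfand–Phillips [1, Example 2.4], so the BCQ fails for a differentiable Lipschitz equation in one unknown. Condition (i) of Theorem 4.2 implies that $C(T)$ is Gelfand–Phillips [1, Corollary 2.2]. Hence the BCQ also fails for a metrically subregular countable system of inequalities in two unknowns, modelled in $\ell_\infty$.

## Conclusion

For continuous systems with finitely many unknowns and a convex cone, the passage from metric subregularity to the limiting BCQ does not require an Asplund range. Taken over all such cones, it characterizes weak\* sequential compactness of the dual ball. For Lipschitz equations, the three forms in Theorem 3.2 characterize Gelfand–Phillips spaces. For Lipschitz semi-infinite systems, it characterizes selective sequential pseudocompactness of $P(T)$ at $T$.

It remains open whether, in every Gelfand–Phillips space, the limiting BCQ holds without closure at nonisolated solutions of metrically subregular Lipschitz equations that are not differentiable.
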